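\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\bl}{\mathrm{blind}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Labeling and Estimation for\\ Cluster-Robust Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster-Robust PPI++ gives a central limit theorem and closed-form standard errors for one family of estimators, with labels drawn independently of the data. We determine the smallest asymptotic variance that \emph{any} estimator and \emph{any} labeling procedure can reach at the same cost. The procedure may use every label seen so far and may return to earlier clusters. Under the same moment conditions, we construct an estimator with closed-form cluster-robust standard errors whose variance is within any prescribed factor of this optimum and never exceeds that of PPI++. With $2+\eta$ moments, it attains the optimum exactly for means. If the original labeling design is kept, the construction is efficient for that design, and it strictly improves on PPI++ whenever clusters are partially labeled and their residuals are correlated. When a fraction $\mu$ of units is labeled in clusters of size $m$, letting labels guide further labeling divides the variance by at most $\min(m,1/\mu)$. This factor is sharp, while for Gaussian outcomes there is no gain.

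\medskip\noindent\textbf{Keywords:} prediction-powered inference, cluster-robust standard errors, active labeling, semiparametric efficiency
\end{abstract}

\section{Introduction}

Expert labels are often the most expensive part of a study, so the number a researcher can afford sets the precision of the results. Prediction-powered inference (PPI) stretches this budget by pairing labels with machine learning predictions \citep{ppi}, and PPI++ tunes the weight that the predictions receive \citep{ppipp}.

The units to be labeled frequently come in clusters, such as the frames of one broadcast. \citet{kluger} use the bootstrap for clusters that are labeled entirely or not at all, and \citet{salerno} treat spatial dependence. \citet{bh} allow partially labeled clusters. Their main theorem is a central limit theorem for PPI++ with a closed-form variance estimator. They minimize the variance over one scalar weight, and they require labeling to be independent of the data. They leave open both data-dependent labeling and the best allocation of a budget within and across clusters.

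Dependence within a cluster also carries information. One label helps to predict its neighbors, and it may show whether those neighbors are worth labeling. We find how much this information is worth. Theorem~\ref{thm:clt} gives a central limit theorem and closed-form standard errors for a procedure that learns both an estimator and a labeling rule from a small pilot. It needs no model for the dependence, no smoothness, no bound on cluster sizes and no accuracy of the predictions. Theorem~\ref{thm:lower} shows that its limiting variance cannot be improved by any estimator or labeling procedure of the same cost. Theorem~\ref{thm:equality} identifies exactly when PPI++ is efficient for a partially labeled design, and Theorem~\ref{thm:gap} gives the sharp factor that outcome-dependent labeling can save.

For a \emph{given} labeling rule, the efficiency bound comes from classical missing-data theory \citep{vdv91,rrz}. \citet{berrett} constructs efficient estimators for a fixed collection of missingness patterns, \citet{xu} give tractable approximations, and \citet{lichenwu} optimize within a class of prediction-based estimators for longitudinal data. Work that \emph{chooses} what to observe includes active inference for unclustered units \citep{zrnic,wu} and the allocation of a budget across predictors \citep{multi}. Designs that follow up on observed outcomes go back to survey sampling \citep{thompson}.

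The closest optimality result is that of \citet{armstrong}, who bounds the precision of all adaptive experiments in which each unit receives one assignment; see also \citet{lisl}. It covers clusters of size one, where the optimal design and the least favorable perturbation are explicit. A larger cluster can be probed repeatedly, in any order and interleaved with other clusters, and no such formula is available. Our central contribution is to identify the optimum in this setting through a dynamic program on a single cluster, and to attain it from data.

\section{Methods}\label{sec:methods}

We state the results for a mean and treat M-estimators in Appendix~\ref{app:m}. Sections~\ref{sec:ppi} and~\ref{sec:dgp} set up the problem. Sections~\ref{sec:se} and~\ref{sec:tune} give the estimator and its tuning, and Section~\ref{sec:lower} gives the matching lower bound. Sections~\ref{sec:gain} and~\ref{sec:design} describe the gains from better estimation and from better labeling. Proofs are in Appendix~\ref{app:proofs}.

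\subsection{The PPI++ estimator}\label{sec:ppi}

The clusters $W_1,\dots,W_G$ are i.i.d.\ copies of $W=(X,Y)\sim P$. Here $Y=(Y_1,\dots,Y_m)$ holds real outcomes, and $X$ holds the random size $m\ge1$ and the predictors $X_1,\dots,X_m$. A fixed model supplies predictions $f(X_i)$. Write $[m]=\{1,\dots,m\}$, $\kappa=\E m$, and
\[
\theta^\star=\frac1\kappa\,\E\sum_{i=1}^mY_i,\qquad
\theta^f=\frac1\kappa\,\E\sum_{i=1}^mf(X_i),\qquad
\psi(W)=\frac1\kappa\sum_{i=1}^m(Y_i-\theta^\star).
\]
The estimand is $\theta^\star$, and $\psi$ is its influence function when every label is observed.

In the design of \citet{bh}, which we call the \emph{baseline}, each cluster draws a probability $p$ independently of $W$. Its units are then labeled independently with probability $p$. Let $\mu=\E p$, let $S\subseteq[m]$ be the labeled set, and let $\E_0$ denote expectation under the baseline. With $n$ labeled and $N$ unlabeled units, the PPI++ estimator is
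\[
\hat\theta^\PP_\lambda=\frac1n\sum_{\text{labeled}}\bigl(Y_{g,i}-\lambda f(X_{g,i})\bigr)+\frac\lambda N\sum_{\text{unlabeled}}f(X_{g,i}).
\]
Let $\lambda^\star$ be the optimal weight and $\beta=\lambda^\star/(1-\mu)$. Theorem~1 of \citet{bh}, rescaled from $\sqrt n$ to $\sqrt G$, states that $\sqrt G(\hat\theta^\PP_{\lambda^\star}-\theta^\star)$ is asymptotically normal with variance $V^\PP=\E_0(T-Z^\PP)^2$, where
\begin{equation}\label{eq:T}
T=\frac1{\kappa\mu}\sum_{i\in S}(Y_i-\theta^\star),\qquad
Z^\PP=\frac{\beta}{\kappa\mu}\sum_{i=1}^m\bigl(\ind\{i\in S\}-\mu\bigr)\bigl(f(X_i)-\theta^f\bigr).
\end{equation}
The term $T$ belongs to the labels-only estimator and satisfies $\E_0[T\mid W]=\psi$. The term $Z^\PP$ is a control variate, with $\E_0[Z^\PP\mid W]=0$.

\subsection{Data generating process and labeling}\label{sec:dgp}

\begin{assumption}\label{as:main}
The variables $m$, $\sum_i|Y_i|$ and $\sum_i|f(X_i)|$ have finite second moments, and $0<\mu<1$.
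\end{assumption}

These are the conditions of \citet{bh}. We take the predictors to be Euclidean, which covers any standard Borel space after recoding. We also take the law of $p$ to be known, since the researcher chooses it.

Labeling $k$ units of one cluster costs $c(k)$. The function $c$ is nondecreasing, with $c(0)=0<c(1)$ and $c(k)\le kc(1)$. Examples are $c(k)=k$ and a fixed charge per opened cluster plus a charge per label. The budget per cluster is the cost of the baseline, $b=\E_0c(|S|)$.

A \emph{labeling procedure} sees the predictors of all $G$ clusters and then requests labels one at a time until it stops. Each decision may depend on all predictors, all earlier labels and an independent random seed. A sequence of procedures \emph{meets the budget} if its total cost is at most $G(b+o_P(1))$, as the baseline's is.

A \emph{policy} $\pi$ is a labeling procedure for one cluster. For $A\subseteq[m]$, the probability $\pi_A=\prob(S=A\mid W)$ is a function of $(X,Y_A)$ only; such mechanisms are studied by \citet{gill}. The baseline is a policy $\pi^0$, with $\pi^0_{[m]}\ge\mu^m$ by Jensen's inequality. Define
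\[
C(\pi)=\E_\pi c(|S|),\qquad
V(\pi)=\inf\bigl\{\E_\pi\phi^2:\ \phi=\phi(X,S,Y_S),\ \E_\pi[\phi\mid W]=\psi\bigr\}.
\]
Thus $V(\pi)$ is the least variance of an observable, conditionally unbiased substitute for $\psi$. For $\delta\in[0,1]$, let $\delta\pi^0+(1-\delta)\pi$ follow the baseline with probability $\delta$ and $\pi$ otherwise. Set
\[
V_\delta=\inf_{C(\pi)\le b}V\bigl(\delta\pi^0+(1-\delta)\pi\bigr),\qquad V^\star=V_0 .
\]
Then $V_1=V(\pi^0)$, and $V^\star$ is the best variance among all policies of cost at most $b$.

Finally, let $\mathcal H$ be the set of bounded functions $h(W)$ with mean zero. For small $|t|$, let $P_{t,h}$ have density $1+th$ with respect to $P$, and let $\theta_{t,h}$ be the estimand under $P_{t,h}$.

\subsection{Cluster-robust standard errors}\label{sec:se}

Fix $\delta\in(0,1]$. Label a pilot of $G_0=\lceil\sqrt G\rceil$ clusters by the baseline. Section~\ref{sec:tune} uses the pilot to select a policy $\pi$ and functions $z^1_A,z^0_A$ of $(X,Y_A)$ such that
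\begin{equation}\label{eq:zero}
\sum_{A\subseteq[m]}\bigl\{\delta\pi^0_Az^1_A+(1-\delta)\pi_Az^0_A\bigr\}=0\quad\text{for every value of }W.
\end{equation}
For each of the other $G_1=G-G_0$ clusters, draw an independent $R_g\sim\text{Bernoulli}(\delta)$. Label the cluster by the baseline if $R_g=1$ and by $\pi$ if $R_g=0$, and put $Z_g=z^{R_g}_{S_g}$. By \eqref{eq:zero}, $Z_g$ has mean zero given the pilot and $W_g$. Unlike $Z^\PP$, it may depend on the cluster's observed labels.

Among these $G_1$ clusters, let $n_1$ and $\tilde\theta$ be the number and the mean of the labels with $R_g=1$. Summing over the $G_1$ clusters, define
\begin{equation}\label{eq:est}
\hat\theta=\tilde\theta-\frac1{G_1}\sum_gZ_g,\qquad
\hat\phi_g=\frac{G_1}{n_1}R_g\sum_{i\in S_g}(Y_{g,i}-\tilde\theta)-Z_g,\qquad
\hat V=\frac1{G_1}\sum_g\hat\phi_g^2 .
\end{equation}

\begin{theorem}[Central limit theorem with optimal variance]\label{thm:clt}
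Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(a)] For fixed $\delta\in(0,1]$, the procedure meets the budget, and
\[
\sqrt G(\hat\theta-\theta^\star)\stackrel d\to\mathcal N(0,V_\delta),\qquad \hat V\stackrel p\to V_\delta .
\]
Moreover, $V^\star\le V_\delta\le V_1\le V^\PP$ and $(1-\delta)V_\delta\le V^\star$.
\item[(b)] Suppose also that $\E(m+\sum_i|Y_i|)^{2+\eta}<\infty$ for some unknown $\eta>0$. Take $\delta=1/\log(2+j)$, where $j=\lceil(\log G)^{1/3}\rceil$. Then the procedure meets the budget, and both limits hold with $V^\star$ in place of $V_\delta$.
\end{enumerate}
In both cases, for every $h\in\mathcal H$ and $u\in\reals$, the limits also hold under $P_{u/\sqrt G,h}$ with centering $\theta_{u/\sqrt G,h}$.
\end{theorem}

\begin{remark}
If the limiting variance is positive, then $\hat\theta\pm z_{1-\alpha/2}(\hat V/G)^{1/2}$ is an asymptotically valid confidence interval, where $z_{1-\alpha/2}$ is the normal quantile. When $\delta=1$, every cluster is labeled by the baseline. In that case $\hat\theta$ uses exactly the data available to Cluster-Robust PPI++.
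\end{remark}

\begin{example}
For $m=1$, a policy is a labeling probability $\pi(X)$, and
\[
V(\pi)=\var\E[Y\mid X]+\E\bigl[\var(Y\mid X)/\pi(X)\bigr].
\]
Minimizing gives Neyman allocation, so $V^\star$ is the known bound for independent units \citep{armstrong}.
\end{example}

\subsection{Tuning}\label{sec:tune}

Power tuning minimizes an estimated variance over $\lambda$. We minimize it over $(\pi,z)$, in the spirit of the pilot designs of \citet{hahn}.

We describe a policy by its flow, as in the sequence form of a game \citep{stengel}. Let $q_{A,i}$ be the probability, given $W$, that the labeled set equals $A$ at some step and $i$ is requested next. Both $\pi_A$ and $q_{A,i}$ are nonnegative functions of $(X,Y_A)$, and
\begin{equation}\label{eq:flow}
\pi_A+\sum_{i\notin A}q_{A,i}=\ind\{A=\emptyset\}+\sum_{i\in A}q_{A\setminus i,\,i}.
\end{equation}
Conversely, any such solution is the flow of a policy. At $A$, choose between stopping and requesting $i$ with probabilities proportional to $\pi_A$ and $q_{A,i}$. Induction on $|A|$ shows that $A$ is reached with the probability on the right of \eqref{eq:flow}.

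\emph{Rounding at level $j$} rounds each coordinate of the predictors and outcomes down to a multiple of $2^{-j}$ and clips it to $[-j,j]$. A pair $(\pi,z)$ is \emph{admissible at level $j$} if it satisfies \eqref{eq:zero} and the following conditions:
\begin{itemize}
\item the flow and $z$ depend only on the rounded data, and $|z|\le2^j$;
\item when $m>j$, the policy labels nothing and $z=0$.
\end{itemize}
The variance associated with a pair is $v(\pi,z)=\E(RT/\delta-Z)^2=\E_0T^2/\delta+Q(\pi,z)$, where
\[
Q(\pi,z)=\E\sum_A\bigl\{\delta\pi_A^0(z_A^1)^2+(1-\delta)\pi_A(z_A^0)^2\bigr\}-2\,\E_0[Tz^1_S].
\]
The first term of $Q$ and the cost $C(\pi)=\E\sum_A\pi_Ac(|A|)$ both have the form $\E\,w(W)$ for a known function $w$. Estimate each by the pilot average of $w(W_g)\ind\{S_g=[m_g]\}/\pi^0_{[m_g]}$. Estimate $\E_0[Tz^1_S]$ by the pilot average of $\hat T_gz^1_{S_g}$, where
\[
\hat T_g=\frac{G_0}{n_0}\sum_{i\in S_g}(Y_{g,i}-\tilde\theta_0),
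\]
and $n_0,\tilde\theta_0$ are the number and the mean of the pilot labels. This defines $\hat Q$ and $\hat C$. With $j=\lceil(\log G)^{1/3}\rceil$, choose
\begin{equation}\label{eq:program}
(\hat\pi,\hat z)\in\operatorname{argmin}\bigl\{\hat Q(\pi,z):\ (\pi,z)\text{ admissible at level }j,\ \hat C(\pi)\le b\bigr\}.
\end{equation}
In the variables $\pi_A$, $q_{A,i}$, $z^1_A$ and $\pi_Az^0_A$, the constraints are linear and the objective is convex and continuous. The feasible set is nonempty and compact, so we may fix a measurable minimizer. The program has $e^{O(j^2)}=G^{o(1)}$ variables.

\subsection{A lower bound for all procedures}\label{sec:lower}

The policy in Theorem~\ref{thm:clt} is fixed after the pilot and visits each cluster once. The next result shows that further adaptation cannot reduce the asymptotic variance.

\begin{theorem}[Local asymptotic minimax bound]\label{thm:lower}
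Suppose that Assumption~\ref{as:main} holds. Let $L(x)\ge0$ be a lower semicontinuous, nondecreasing function of $|x|$. For any labeling procedures that meet the budget and any estimators $\check\theta_G$,
\[
\sup_{h\in\mathcal H}\ \sup_{U\subset\reals\text{ finite}}\ \liminf_{G\to\infty}\ \max_{u\in U}\
\E_{P_{u/\sqrt G,h}}L\bigl(\sqrt G(\check\theta_G-\theta_{u/\sqrt G,h})\bigr)\ \ge\ \E L\bigl(\mathcal N(0,V^\star)\bigr).
\]
If the labels are drawn by the baseline, the bound holds with $V_1$ in place of $V^\star$.
\end{theorem}

For bounded $L$, Theorem~\ref{thm:clt}(b) attains the first bound, and Theorem~\ref{thm:clt}(a) with $\delta=1$ attains the second. Under Assumption~\ref{as:main} alone, part (a) comes arbitrarily close to the first bound.

The proof rests on a second formula for $V^\star$. For $h\in\mathcal H$, write $h_A=\E[h\mid X,Y_A]$. For a price $\nu\ge0$, set $J_{[m]}=h^2$ and, recursively,
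\begin{equation}\label{eq:bellman}
J_A=\max\Bigl\{h_A^2,\ \max_{i\notin A}\E[J_{A\cup i}\mid X,Y_A]-\nu\bigl(c(|A|+1)-c(|A|)\bigr)\Bigr\}.
\end{equation}
This is the value of probing one cluster to learn about the perturbation $h$, when information is rewarded and labels are charged for.

\begin{proposition}\label{prop:dual}
$V^\star=\sup_{h\in\mathcal H,\ \nu\ge0}\bigl\{2\,\E[\psi h]-\E J_\emptyset-\nu b\bigr\}$.
\end{proposition}

\subsection{The gain over PPI++}\label{sec:gain}

Let $e_i=Y_i-\theta^\star-\beta(f(X_i)-\theta^f)$ be the residuals of PPI++.

\begin{theorem}\label{thm:equality}
Suppose that Assumption~\ref{as:main} holds and $\prob(0<p<1)>0$. Then $V_1=V^\PP$ if and only if, for every $i$,
\[
\E[e_i\mid X,Y_{[m]\setminus i}]=0\quad\text{almost surely on }\{m\ge i\}.
\]
In particular, $V_1<V^\PP$ whenever $\E\sum_{i\ne k}e_ie_k\ne0$.
\end{theorem}

Thus, in a partially labeled design, any intraclass correlation of the residuals makes PPI++ strictly inefficient. Section~\ref{sec:gauss} shows that the ratio $V^\PP/V_1$ is unbounded, even for perfectly calibrated predictions.

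\subsection{Design choices}\label{sec:design}

Call a policy \emph{label-blind} if each $\pi_A$ depends only on $X$. This class contains all baseline designs and all policies that select units from their predictions. Let $V^\bl$ be the infimum of $V(\pi)$ over label-blind policies with $C(\pi)\le b$.

\begin{theorem}[The value of looking at the labels]\label{thm:gap}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(a)] If $m\le\bar m$ almost surely, then
\[
V^\star\le V^\bl\le\frac{c(\bar m)}{\max\{b,c(1)\}}\,V^\star .
\]
For every concave $c$, every $\bar m$ and every law of $p$, there are distributions with $m=\bar m$ for which $V^\bl/V^\star$ is arbitrarily close to this factor.
\item[(b)] If $Y$ is Gaussian given $X$, with any conditional mean and covariance, then $V^\bl=V^\star$.
\end{enumerate}
\end{theorem}

For $c(k)=k$ and clusters of size $m$, the factor in (a) is $\min(m,1/\mu)$. Part (b) parallels a classical fact about predicting totals in a known Gaussian model \citep{seber}. Here the model is nonparametric, and only the true distribution is Gaussian.

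\subsection{General estimators}

The proofs use the mean only through its influence function and the expansion of the labels-only estimator. Appendix~\ref{app:m} therefore obtains the same optimality result for each coordinate of a smooth convex M-estimator, including linear and logistic regression.

\section{Applications}\label{sec:app}

We give two analytical examples with fixed cluster size $m$ and $c(k)=k$. The calculations are in Appendix~\ref{app:formulas}.

\subsection{Correlated residuals}\label{sec:gauss}

Let $Y_i-f(X_i)$ be centered Gaussian and independent of $X$, with variance $s^2$ and common correlation $\rho\in(0,1)$. Write $K=|S|$, $d_K=1+(K-1)\rho$ and $\bar f=m^{-1}\sum_if(X_i)$. Under the baseline,
\begin{equation}\label{eq:gauss}
V^\PP=\var\bar f+s^2\,\frac{\E[Kd_K]}{(\E K)^2},\qquad
V_1=\var\bar f+\frac{s^2}{\E[K/d_K]} .
\end{equation}
PPI++ weights a cluster's mean residual by $K$, whereas the efficient weight is the generalized least squares weight $K/d_K$. If $p>0$ almost surely, the ratio of the second terms tends to $\E[p^2]/\mu^2$ as $m\to\infty$, and this limit can be arbitrarily large.

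\subsection{A predictor that fails on a few clusters}\label{sec:binary}

Let outcomes and predictions be binary, with exactly half of the predictions in each cluster equal to one. With probability $1-a$, all predictions in the cluster are correct. With probability $a$, the outcomes are independent fair coins, and the predictors give no warning of this.

Consider the policy that labels one random unit and labels the rest only if that prediction was wrong. Its cost is $1+a(m-1)/2$. When $b$ equals this cost,
\begin{equation}\label{eq:binary}
V^\PP\ge V^\bl\ge\frac a{4b},\qquad V^\star\le\frac a{2(m-1)} .
\end{equation}
For $m=30$ and $a=1/29$, we have $b=1.5$, so $5\%$ of units are labeled. The variance falls by a factor of at least $29/3$ relative to every label-blind policy, even when that policy is analyzed efficiently.

Such gains require labeling to be the main source of error, since $V^\star\ge\E\psi^2$ always. In the television data of \citet{bh}, independent labeling of $5\%$ of frames already gives an RMSE of $0.73$ percentage points, against $0.69$ with $95\%$ labeled. Little room remains in that application.

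\section{Conclusion}

For clustered data, the best asymptotic precision over all estimators and all labeling procedures is $V^\star$. A small pilot and one visit to each cluster suffice to reach it, with standard errors in closed form. This settles, to first order, the questions of active labeling and budget allocation raised by \citet{bh}.

Some limitations remain. The guarantees are asymptotic and local to each distribution, with a budget proportional to $G$. The program \eqref{eq:program} is built for generality, and practical use calls for smaller classes of policies and control variates. Unlike PPI++, our estimator uses the law of $p$. Finally, exact attainment of $V^\star$ is proved only for means with $2+\eta$ moments. Otherwise we obtain a factor of at most $1/(1-\delta)$ for any chosen $\delta\in(0,1)$.

\appendix
\section{Optimal inference for M-estimators}\label{app:m}

\begin{assumption}\label{as:m}
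The loss $\ell_\theta(x,y)$ is convex in $\theta\in\reals^d$. The function $\kappa^{-1}\E\sum_i\ell_\theta(X_i,Y_i)$ has a unique minimizer $\theta^\star$, with positive definite Hessian $H$. The loss is twice continuously differentiable on a compact convex neighborhood $\mathcal U$ of $\theta^\star$. The variables $m$ and $\sum_i\|\nabla\ell_{\theta^\star}(X_i,Y_i)\|$ are square integrable, and $B=\sum_i\sup_{\theta\in\mathcal U}\|\nabla^2\ell_\theta(X_i,Y_i)\|$ is integrable. Also $0<\mu<1$.
\end{assumption}

Theorem~2 of \citet{bh} imposes these conditions, together with analogous ones on the predicted loss. Fix a coordinate $k$. Throughout Section~\ref{sec:methods}, replace
\[
Y_i-\theta^\star\ \text{ by }\ -[H^{-1}\nabla\ell_{\theta^\star}(X_i,Y_i)]_k,\qquad
Y_i-\tilde\theta\ \text{ by }\ -[\hat H^{-1}\nabla\ell_{\tilde\theta}(X_i,Y_i)]_k .
\]
Here $\tilde\theta$ is the labels-only M-estimator on the baseline clusters, and $\hat H$ is the average Hessian at $\tilde\theta$ over the same labels. Treat the pilot in the same way, and let $\hat\theta=\tilde\theta_k-G_1^{-1}\sum_gZ_g$. Let $V^\PP$ be the asymptotic variance of coordinate $k$ of PPI++ on the $\sqrt G$ scale, for any $\lambda$ covered by Theorem~2 of \citet{bh}.

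\begin{theorem}\label{thm:m}
Under Assumption~\ref{as:m}, Theorem~\ref{thm:clt}(a) with its local version, Theorem~\ref{thm:lower} and Proposition~\ref{prop:dual} hold for the estimand $\theta^\star_k$.
\end{theorem}

\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:m} together with the results for the mean. For M-estimators, estimates and estimands refer to coordinate $k$, except inside gradients and norms.

\subsection{Preliminaries}

For $h\in L^2(P)$, define $h_A=\E[h\mid X,Y_A]$ and $I_\pi(h)=\E_\pi h_S^2=\E\sum_A\pi_Ah_A^2$. Since $\pi_A$ is a function of $(X,Y_A)$, we have $\E_\pi[h\mid X,S,Y_S]=h_S$. The first lemma is the standard information-operator calculation \citep{vdv91}.

\begin{lemma}\label{lem:dual}
We have $V(\pi)=\sup_h\{2\E[\psi h]-I_\pi(h)\}$, with the supremum over either $L^2(P)$ or $\mathcal H$. If $V(\pi)<\infty$, the infimum defining it has a unique minimizer. This minimizer is the only solution of $\E_\pi[\phi\mid W]=\psi$ in the $L^2$ closure $\mathcal R$ of $\{h_S:h\in L^2(P)\}$.
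\end{lemma}
\begin{proof}
The two suprema agree because $I_\pi$ is continuous on $L^2$, $\E\psi=0$, and $I_\pi(h)=I_\pi(h-\E h)+(\E h)^2$. Call their value $s$. If $\E_\pi[\phi\mid W]=\psi$, then
\[
2\E[\psi h]-I_\pi(h)=\E_\pi[2\phi h_S-h_S^2]\le\E_\pi\phi^2,
\]
so $s\le V(\pi)$. If $s<\infty$, rescaling $h$ gives $(\E[\psi h])^2\le sI_\pi(h)$. Hence $h_S\mapsto\E[\psi h]$ extends to a linear functional on $\mathcal R$ of norm at most $\sqrt s$. Its Riesz representer $\phi$ satisfies $\E_\pi[\phi h]=\E[\psi h]$ for all $h$, and $\E_\pi\phi^2\le s$. Any other solution differs from $\phi$ by a variable orthogonal to $\mathcal R$.
\end{proof}

Rescaling $h$ also gives
\begin{equation}\label{eq:scale}
I_{\pi'}\ge tI_\pi\ \Longrightarrow\ V(\pi')\le V(\pi)/t .
\end{equation}
The hypothesis holds when $\pi'_A\ge t\pi_A$ for all $A$. To \emph{thin} a policy by $t$ is to follow it with probability $t$ and otherwise label nothing.

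Under $\delta\pi^0+(1-\delta)\pi$, averaging $RT/\delta-Z$ over $R$ given $(W,S)$ yields a function of $(X,S,Y_S)$. It has conditional mean $\psi$ and no larger second moment. Therefore
\begin{equation}\label{eq:vlower}
v(\pi,z)\ge V\bigl(\delta\pi^0+(1-\delta)\pi\bigr).
\end{equation}

\begin{lemma}\label{lem:base}
Let $\phi_g=R_gT_g/\delta-Z_g$. In the settings of Theorems~\ref{thm:clt} and~\ref{thm:m}:
\begin{enumerate}
\item[(i)] $\hat\theta-\theta^\star=G_1^{-1}\sum_g\phi_g+o_P(G^{-1/2})$;
\item[(ii)] $G_1^{-1}\sum_g(\hat\phi_g-\phi_g)^2=o_P(1)$, and on the pilot $G_0^{-1}\sum_g(\hat T_g-T_g)^2=o_P(\delta^2)$;
\item[(iii)] $\theta_{t,h}=\theta^\star+t\,\E[\psi h]+o(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the mean, let $r=G_1\delta\kappa\mu/n_1$, so that $\tilde\theta-\theta^\star=rG_1^{-1}\sum_gR_gT_g/\delta$. By Chebyshev's inequality, $r-1$ and the last average are both $O_P((\delta G)^{-1/2})$. The remainder in (i) is thus $O_P(1/(\delta G))$. Next,
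\[
\hat\phi_g-\phi_g=\frac{R_g}\delta\Bigl\{(r-1)T_g-\frac{r|S_g|}{\kappa\mu}(\tilde\theta-\theta^\star)\Bigr\}
\]
has mean square $O_P(1/(\delta^2G))$. The same calculation on the pilot gives $O_P(1/G_0)$. Since $1/\delta=G^{o(1)}$, (i) and (ii) follow. For (iii), $\theta_{t,h}-\theta^\star=t\kappa\,\E[\psi h]/\E[(1+th)m]$.

For M-estimators, $\delta$ is fixed. The baseline labels come from a design of \citet{bh} with probabilities $R_gp_g$. As in their proof with $\lambda=0$, convexity gives consistency of $\tilde\theta$, and $\E B<\infty$ gives a uniform law of large numbers for the Hessian. A Taylor expansion then gives (i), along with $\|\tilde\theta-\theta^\star\|=O_P(G^{-1/2})$ and $\hat H\to H$ in probability.

Replacing $H$ by $\hat H$ and $\delta\kappa\mu$ by $n_1/G_1$ contributes $o_P(1)$ to the mean square in (ii). Replacing $\theta^\star$ by $\tilde\theta$ in the gradients contributes
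\[
O_P\Bigl(G^{-2}\sum_gB_g^2\Bigr)=O_P\bigl(\max_gB_g/G\bigr)=o_P(1).
\]
The pilot is handled identically. Finally, (iii) is the implicit function theorem applied to $\E[(1+th)\sum_i\nabla\ell_\theta(X_i,Y_i)]=0$, which is continuously differentiable in $(t,\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

We begin with the inequalities. The influence function of PPI++ has conditional mean $\psi$ given $W$, because its control variate has conditional mean zero. Hence $V_1\le V^\PP$. Choosing $\pi=\pi^0$ gives $V_\delta\le V_1\le\E_0T^2<\infty$. The mixtures cost at most $b$, so $V^\star\le V_\delta$. Finally, \eqref{eq:scale} gives $(1-\delta)V_\delta\le V^\star$.

The next two lemmas show that admissible pairs approach the optimum.

\begin{lemma}\label{lem:approx}
For fixed $\delta\in(0,1]$ and $\gamma>0$, there is a pair that is admissible at all large levels and has $C(\pi)<b$ and $v(\pi,z)<V_\delta+\gamma$.
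\end{lemma}
\begin{proof}
Thin a near-minimizer slightly. By \eqref{eq:scale}, this gives a policy $\pi$ with $C(\pi)<b$ and $V(\delta\pi^0+(1-\delta)\pi)<V_\delta+\gamma$. Let $\phi$ be the minimizer from Lemma~\ref{lem:dual} for this mixture, and put $Z=RT/\delta-\phi$. Then $Z$ is square integrable, $\E[Z\mid W]=0$, and $v<V_\delta+\gamma$. We modify the pair in four steps.

First, set $z=0$ and label nothing under $\pi$ when $m>m_0$. For large $m_0$, both strict inequalities persist by dominated convergence, and $\E[Z\mid W]$ remains zero. Fix such an $m_0$.

Second, clip $z$ to $[-M,M]$. Let $\Delta(W)$ denote the left side of \eqref{eq:zero} for the current pair. As $M\to\infty$, the clipped control variate converges to $Z$ in $L^2$, so $\E\Delta^2\to0$.

Third, fix $M$ and represent $\pi$ by its action probabilities at each set $A$. For each of the finitely many pairs $(m,A)$ with $m\le m_0$, replace these probabilities and $z^0_A,z^1_A$ by their conditional expectations given the level-$j$ rounding of $(X,Y_A)$. On null cells, stop and set $z=0$. The roundings generate increasing $\sigma$-fields whose limit is the Borel $\sigma$-field. By martingale convergence, all these functions converge almost surely as $j\to\infty$. So does each $\pi_A$, which is a polynomial in the action probabilities. By dominated convergence, $C$, $v$ and $\E\Delta^2$ converge to their values before rounding.

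Fourth, subtract $\Delta(W)/(\delta\pi^0_{[m]})$ from $z^1_{[m]}$. This is allowed because $\Delta$ depends only on the rounded cluster, which is fully observed when $S=[m]$. The correction restores \eqref{eq:zero} at every value of $W$. It changes $Z$ by a variable with second moment at most $\E\Delta^2/(\delta\mu^{m_0})$, and it leaves $|z|\le M(1+1/(\delta\mu^{m_0}))$.

Taking $M$ and then $j$ large gives the required pair. It remains admissible at every higher level.
\end{proof}

\begin{lemma}\label{lem:approx2}
In the setting of Theorem~\ref{thm:clt}(b), for each $\gamma>0$ there are pairs, admissible at level $j$ for large $G$, with $\limsup C<b$ and $\limsup v\le V^\star+\gamma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:approx}, fix $\delta'>0$ and a pair $(\pi',z')$ for $\delta'$ with $C(\pi')<b$ and variance $v'\le V^\star+\gamma$; we may take $\delta'<1$. Let $T^{[j]}$ be $T$ with the outcomes rounded at level $j$, multiplied by $\ind\{m\le j\}$. Put $\Lambda=m+\sum_i|Y_i|$. For every labeled set,
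\[
\kappa\mu\,|T-T^{[j]}|\le2^{-j}m+(1+|\theta^\star|)\Lambda\ind\{\Lambda>j\}.
\]
Hence $\E_0(T-T^{[j]})^2=O(4^{-j}+j^{-\eta})=o(\delta)$.

Let $\pi$ follow $\delta'\pi^0+(1-\delta')\pi'$ when $m\le j$ and label nothing otherwise. Its cost is at most $\delta'b+(1-\delta')C(\pi')<b$. Let $R'$ be the coin of this mixture, and let $\phi'_S$ be the average of $R'T^{[j]}/\delta'-Z'$ over $R'$ given $(W,S)$. Then $\phi'_S$ depends only on the rounded $(X,Y_S)$ and is $O(j^2)$. It satisfies
\[
\E_\pi[\phi'_S\mid W]=\E_0[T^{[j]}\mid W],\qquad \E_\pi(\phi'_S)^2\le v'+o(1).
\]
Set $z^1=T^{[j]}/\delta$ and $z^0=-\phi'/(1-\delta)$. Then \eqref{eq:zero} holds, $|z|\le2^j$ for large $j$, and
\[
v(\pi,z)=\frac{\E_0(T-T^{[j]})^2}{\delta}+\frac{\E_\pi(\phi'_S)^2}{1-\delta}\le v'+o(1).\qedhere
\]
\end{proof}

Write $V_\infty$ for $V_\delta$ in case (a) and for $V^\star$ in case (b). Let $\hat v=v(\hat\pi,\hat z)$.

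\begin{lemma}\label{lem:tune}
$C(\hat\pi)\le b+o_P(1)$ and $\hat v\to V_\infty$ in probability.
\end{lemma}
\begin{proof}
Let $\check Q$ be $\hat Q$ with $T_g$ in place of $\hat T_g$. Consider the three errors
\[
\check Q-Q,\qquad \hat C-C,\qquad G_0^{-1}\sum_g(z^1_{S_g})^2-\E_0(z^1_S)^2 .
\]
Each is a linear combination of $e^{O(j^2)}$ centered pilot averages, indexed by sizes, subsets and rounding cells. These averages do not depend on the pair. Each has variance at most $(\mu^{-j}+\E_0T^2)/G_0$, and the coefficients are $O(4^j)$. All three errors are therefore $O_P(G^{-1/4+o(1)})$, uniformly over admissible pairs.

Also, $\delta\,\E_0(z_S^1)^2\le\E Z^2\le2v+2\E_0T^2/\delta$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:base}(ii) now give, uniformly,
\[
|\hat Q-Q|\le o_P(1)\,(1+\sqrt v).
\]
The pairs from Lemma~\ref{lem:approx} or~\ref{lem:approx2} are feasible in \eqref{eq:program} with probability tending to one. Since $v-Q$ does not depend on the pair, comparison with them yields
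\[
\hat v\le V_\infty+\gamma+o_P(1)(1+\sqrt{\hat v}).
\]
As $\gamma$ is arbitrary, $\hat v\le V_\infty+o_P(1)$. The bound on $\hat C-C$ gives $C(\hat\pi)\le b+o_P(1)$.

Thinning $\hat\pi$ by $t=\min\{1,b/C(\hat\pi)\}$ gives a policy of cost at most $b$. By \eqref{eq:scale} and \eqref{eq:vlower}, $\hat v\ge tV_\delta\ge tV_\infty$, and $t\to1$ in probability.
\end{proof}

We now finish the proof. Given the pilot, the $\phi_g$ are i.i.d.\ with mean zero and variance $\hat v$. Since $|Z_g|\le2^j=o(\sqrt G)$, for each $\epsilon>0$ and large $G$,
\[
\E\bigl[\phi_g^2\ind\{|\phi_g|>\epsilon\sqrt G\}\mid\text{pilot}\bigr]\le\frac4\delta\,\E_0\bigl[T^2\ind\{|T|>\epsilon\delta\sqrt G/2\}\bigr]\to0 .
\]
The limit uses the second moment in case (a) and the $2+\eta$ moment in case (b). Lindeberg's theorem and Lemmas~\ref{lem:base}(i) and~\ref{lem:tune} give the central limit theorem.

Truncation at $\epsilon\sqrt G$ and Chebyshev's inequality give $G_1^{-1}\sum_g\phi_g^2=\hat v+o_P(1)$. Lemma~\ref{lem:base}(ii) then gives $\hat V\to V_\infty$. By Chebyshev's inequality again, the total cost divided by $G$ is $\delta b+(1-\delta)C(\hat\pi)+o_P(1)\le b+o_P(1)$.

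Finally, let $t=u/\sqrt G$. The law of the complete data and the randomization under $P_{t,h}$ is contiguous to its law under $P$, so all the $o_P$ statements persist. Because \eqref{eq:zero} holds at every $W$, the conditional mean of $\phi_g$ is now exactly $t\,\E[\psi h]$. Its second moment is $(1+O(t))\hat v$, and the Lindeberg bound changes by a factor of at most $1+O(t)$. Lemma~\ref{lem:base}(iii) gives the local statement. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

Along any policy, $J_A-\nu c(|A|)$ is a supermartingale by \eqref{eq:bellman}, and its final value is at least $h_S^2-\nu c(|S|)$. For the policy that always takes a maximizing action, it is a martingale and the final values agree. Hence
\[
\max_\pi\{I_\pi(h)-\nu C(\pi)\}=\E J_\emptyset .
\]

Identify policies with their flows, modulo null sets. For each size and each $A$, the coordinates $\pi_A$ and $q_{A,i}$ lie in the set of $[0,1]$-valued functions of $(X,Y_A)$, which is weakly compact in $L^2(P)$. The constraints \eqref{eq:flow} are linear and weakly closed. So the flows form a compact convex set in the product of the weak topologies.

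The maps $\pi\mapsto I_\pi(h)$ and $\pi\mapsto C(\pi)$ are affine and continuous on this set. Indeed, their restrictions to $m\le m_0$ are continuous. The remainders are at most $\|h\|_\infty^2\prob(m>m_0)$ and $\E[c(m)\ind\{m>m_0\}]$, uniformly in $\pi$.

The minimax theorem of \citet{fan} allows a minimum and a supremum to be exchanged when the function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable on a convex set. Apply it to
\[
F(\pi;h,\nu)=2\E[\psi h]-I_\pi(h)+\nu(C(\pi)-b).
\]
By Lemma~\ref{lem:dual}, $\min_\pi\sup_{h,\nu}F=V^\star$. By the first paragraph, $\min_\pi F=2\E[\psi h]-\E J_\emptyset-\nu b$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a nonzero $h\in\mathcal H$ and $\nu\ge0$. The event that a procedure begins with a given sequence of requests is determined by the seed, the predictors and the labels requested in that sequence. Therefore, given the history at any step, the clusters are independent. Each has the law of $W$ given its own predictors and revealed labels.

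Let $h_g$ be the value of $h_{S_g}$ for cluster $g$ when labeling ends. The likelihood ratio of the observed data under $P_{t,h}$ is then
\begin{equation}\label{eq:lr}
\E\Bigl[\prod_g\bigl(1+th(W_g)\bigr)\Bigm|\text{observed data}\Bigr]=\prod_g(1+th_g).
\end{equation}

\paragraph{Bounding the information.}
We use the price $\nu$ to decouple the clusters, as in \citet{whittle}. Let $\Phi_s$ be the sum of $J_A-\nu c(|A|)$ over all clusters after $s$ requests, each evaluated at its current labeled set $A$. Backward induction gives $0\le J_A\le\|h\|_\infty^2$.

A request changes one term of $\Phi_s$. By \eqref{eq:bellman} and conditional independence, the change is a nonpositive predictable term plus a martingale difference bounded by $\|h\|_\infty^2$. There are at most $\sum_gm_g$ requests, so the martingale part has second moment at most $\|h\|_\infty^4\kappa G$. Also $\Phi_0=G\,\E J_\emptyset+O_P(\sqrt G)$. Since $h_A^2\le J_A$,
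\[
\sum_gh_g^2-\nu\sum_gc(|S_g|)\le G\,\E J_\emptyset+O_P(\sqrt G).
\]
For procedures that meet the budget, it follows that
\begin{equation}\label{eq:info}
G^{-1}\sum_gh_g^2\le\E J_\emptyset+\nu b+o_P(1).
\end{equation}

\paragraph{Local asymptotic normality.}
The left side of \eqref{eq:info} need not converge, so we supply extra data, following \citet{armstrong}. Fix $\bar I>\E J_\emptyset+\nu b$ and an integer $K>\bar I/\E h^2$. Draw $KG$ further clusters. Reveal them completely, one at a time, until $\sum_gh_g^2\ge G\bar I$ or none remain. Set $h_g=0$ for those not revealed. A lower bound for this larger experiment applies to the original one, and \eqref{eq:lr} still holds.

Now $\hat I=G^{-1}\sum_gh_g^2$ is bounded by $(K+1)\|h\|_\infty^2$. It converges in probability to $\bar I$, by \eqref{eq:info}, the law of large numbers and the boundedness of $h$. Let $\Delta_G=G^{-1/2}\sum_gh_g$. For each fixed complex $u$,
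\[
\prod_g\bigl(1+uh_g/\sqrt G\bigr)=\exp\bigl\{u\Delta_G-u^2\hat I/2+O(G^{-1/2})\bigr\},
\]
with a deterministic bound on the error. The product has expectation one by \eqref{eq:lr}, which is valid for complex $t$. Taking $u$ imaginary, as in \citet{mcleish}, bounded convergence gives $\E e^{\mathrm{i}s\Delta_G}\to e^{-s^2\bar I/2}$ for real $s$. Thus $\Delta_G\stackrel d\to\mathcal N(0,\bar I)$, and for real $u$ the log-likelihood ratio is $u\Delta_G-u^2\bar I/2+o_P(1)$.

\paragraph{Conclusion.}
We apply the local asymptotic minimax theorem \citep[Theorem~3.11.5]{vw}. Suppose the log-likelihood ratios have this form and $\sqrt G(\theta_{u/\sqrt G,h}-\theta^\star)\to u\dot\theta$. The theorem states that the supremum over finite $U$ of the limit inferior of the maximal risk is at least $\E L(\mathcal N(0,\dot\theta^2/\bar I))$. By Lemma~\ref{lem:base}(iii), $\dot\theta=\E[\psi h]$, and
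\[
\dot\theta^2/\bar I\ge2\E[\psi h]-\bar I .
\]
Let $\bar I\downarrow\E J_\emptyset+\nu b$ and take the supremum over $h$ and $\nu$. The map $v\mapsto\E L(\mathcal N(0,v))$ is nondecreasing and left-continuous, so Proposition~\ref{prop:dual} gives the first claim.

Under the baseline, $G^{-1}\sum_gh_g^2\to I_{\pi^0}(h)$ by the law of large numbers. The same argument with $\bar I\downarrow I_{\pi^0}(h)$ and Lemma~\ref{lem:dual} gives the bound $V_1$. This also completes the proof of Theorem~\ref{thm:m}. \qed

\subsection{Proof of Theorem~\ref{thm:equality}}

By \eqref{eq:T}, the influence function of PPI++ on $\{S=A\}$ is
\[
\phi^\PP_A=\frac\beta\kappa\sum_{i=1}^m\bigl(f(X_i)-\theta^f\bigr)+\frac1{\kappa\mu}\sum_{i\in A}e_i .
\]
By Lemma~\ref{lem:dual}, $V_1=V^\PP$ exactly when $\phi^\PP\in\mathcal R$. Given $m$, every $\pi^0_A$ is a positive constant. Convergence in $L^2$ therefore implies convergence of each component on each size class. So every $\phi\in\mathcal R$ satisfies $\phi_A=\E[\phi_{[m]}\mid X,Y_A]$. Taking $A=[m]\setminus i$ shows that the stated condition is necessary.

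Conversely, the condition and the tower property give $\phi^\PP=h_S$ for $h=\phi^\PP_{[m]}\in L^2(P)$. For the last claim, $e_k$ is a function of $(X,Y_{[m]\setminus i})$ when $k\ne i$. The condition therefore forces $\E\sum_{i\ne k}e_ie_k=0$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

(a) Let $C(\pi)\le b$, and let $q(X)=1-\pi_\emptyset$ be the probability of opening a cluster. Then $\E q\le\min\{1,b/c(1)\}$. Put $t=\max\{b,c(1)\}/c(\bar m)\le1$. Let $\pi'$ label the whole cluster with probability $tq(X)$ and nothing otherwise. This policy is label-blind and costs at most $t\,c(\bar m)\E q\le b$. By Jensen's inequality,
\[
tI_\pi(h)\le t\,\E[(1-q)h_\emptyset^2+qh^2]\le\E[(1-tq)h_\emptyset^2+tqh^2]=I_{\pi'}(h).
\]
The upper bound follows from \eqref{eq:scale}.

For sharpness, take $m=\bar m$ and constant predictors. With probability $a$, let the outcomes be independent random signs, and otherwise let them all be zero. Then $\E\psi^2=a/m$ and $\psi_A=m^{-1}\sum_{i\in A}Y_i$. Concavity gives $c(k)\ge kc(m)/m$ for $k\le m$. So a label-blind policy of cost at most $b$ has
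\[
I_\pi(\psi)=\frac{a\,\E|S|}{m^2}\le\frac{ab}{m\,c(m)} .
\]
Lemma~\ref{lem:dual}, applied to multiples of $\psi$, gives $V(\pi)\ge(\E\psi^2)^2/I_\pi(\psi)$. Hence $V^\bl\ge(a/m)\,c(m)/b$.

Now open each cluster with probability
\[
q=\min\Bigl\{1,\ \frac b{c(1)+a(c(m)-c(1))}\Bigr\}.
\]
Label its first unit, and label the rest only if that outcome is nonzero. The cost is at most $b$, and $\psi$ is known on every opened cluster. Taking $\phi=\psi\ind\{S\ne\emptyset\}/q$ gives $V^\star\le a/(mq)$. Thus $V^\bl/V^\star\ge c(m)q/b$, which tends to $c(m)/\max\{b,c(1)\}$ as $a\downarrow0$.

(b) Given $\pi$, define the label-blind policy $\bar\pi_A=\E[\pi_A\mid X]$, which has the same cost. Let $\mathcal L\subset L^2(P)$ be the closed subspace of functions that are affine in $Y$ for almost every value of $X$. It contains $\psi$. For $h\in\mathcal L$, Gaussianity makes $\var(h\mid X,Y_A)$ a function of $X$ alone. Therefore
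\[
I_\pi(h)=\E h^2-\E\sum_A\pi_A\var(h\mid X,Y_A)=I_{\bar\pi}(h).
\]
The form $I_{\bar\pi}$ belongs to the bounded self-adjoint operator $h\mapsto\sum_A\bar\pi_Ah_A$. Gaussian conditional expectations are affine, so this operator preserves $\mathcal L$, and hence also $\mathcal L^\perp$. The component of $h$ in $\mathcal L^\perp$ thus adds a nonnegative amount to $I_{\bar\pi}(h)$ and nothing to $\E[\psi h]$. Consequently,
\[
V(\bar\pi)=\sup_{h\in\mathcal L}\{2\E[\psi h]-I_{\bar\pi}(h)\}=\sup_{h\in\mathcal L}\{2\E[\psi h]-I_\pi(h)\}\le V(\pi).\qquad\qed
\]

\section{Additional formulas for the applications}\label{app:formulas}

\paragraph{Equation \eqref{eq:gauss}.}
Let $e_i=Y_i-f(X_i)$, and let $\bar e_S$ be the average of the $e_i$ over $S$, or zero if $S$ is empty. Given $K\ge1$, this average has variance $s^2d_K/K$. At $\beta=1$, the influence function of PPI++ is $\bar f-\theta^f+K\bar e_S/\E K$. It is uncorrelated with the control variate in \eqref{eq:T}, so $\beta=1$ is optimal. Its variance is the stated $V^\PP$.

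Gaussian regression gives $\E[\bar e_{[m]}\mid X,Y_S]=(d_m/m)(K/d_K)\bar e_S$. Hence
\[
\phi=\bar f-\theta^f+\frac{(K/d_K)\,\bar e_S}{\E[K/d_K]}
\]
lies in $\mathcal R$. Given $K$, the set $S$ is uniform, so $\E_0[\phi\mid W]=\psi$. Lemma~\ref{lem:dual} gives $V_1=\E\phi^2$, which is the stated value. If $p>0$ almost surely, then as $m\to\infty$ we have $\E[K/d_K]\to1/\rho$ and $\E[Kd_K]/(\E K)^2\to\rho\,\E[p^2]/\mu^2$.

\paragraph{Equation \eqref{eq:binary}.}
Here $\psi=m^{-1}\sum_i(Y_i-\frac12)$, which vanishes unless the cluster fails, and $\E\psi^2=a/(4m)$. For a label-blind policy, conditioning also on the failure indicator can only increase $I_\pi(\psi)$. This gives $I_\pi(\psi)\le a\,\E|S|/(4m^2)$, and therefore $V^\bl\ge(\E\psi^2)^2/\sup_\pi I_\pi(\psi)\ge a/(4b)$.

For the adaptive policy, let $D$ be the number of wrong predictions in the cluster. The first label reveals an error with probability $D/m$. As in \citet{thompson}, put $\phi=m\psi/D$ on that event and $\phi=0$ otherwise. Then $\E[\phi\mid W]=\psi$, since $\psi=0$ when $D=0$.

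In a failed cluster with $D$ errors, $m\psi$ is a sum of $D$ draws without replacement from $m$ balanced signs. Its second moment is $D(m-D)/(m-1)$. Since $D$ has mean $m/2$ in a failed cluster,
\[
\E\phi^2=\E\Bigl[\frac{m\psi^2}D\ind\{D\ge1\}\Bigr]\le\frac{a\,(m/2)}{m(m-1)}=\frac a{2(m-1)} .
\]

\end{document}
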